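# Infinitely Divisible Approximations of Autoregressive Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The autoregressive kernel of Cuturi and Doucet was meant to give time series a Hilbertian metric. It rests on the log-determinant divergence $S$ between positive definite matrices, which is not negative definite. We show that the property is approximately recovered once the kernel may depend on the distribution of the data. For every distribution and every $\varepsilon$, some negative definite kernel never exceeds $S$ and, for every query, is within a factor $O(\log(1/\varepsilon))$ of $S$ on all but a fraction $\varepsilon$ of the data. A factor $(\log(1/\varepsilon))^{1-o(1)}$ is necessary. The construction starts from an explicit kernel, built on matrix quantiles, which loses only a factor $2$ on average, and this constant is optimal. The bounds do not depend on the dimension, the order, the lengths of the series or the size of the corpus. They also hold for series valued in any set endowed with a kernel.

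## 1 Introduction

In practice, a kernel $e^{-\beta\varphi}$ must have its bandwidth $\beta$ tuned. It is positive definite for all $\beta>0$, or infinitely divisible, exactly when $\varphi$ is negative definite. In that case $\varphi$, once normalized, is a squared distance in a Hilbert space (Berg et al., 1984, §3). Cuturi and Doucet (2011) sought such a kernel for time series by integrating the likelihoods of vector autoregressive models against a conjugate prior. Their construction leads to the divergence
$$S(A,B)=\log\Big|\frac{A+B}{2}\Big|-\frac12\log|A|-\frac12\log|B|$$
on the cone $\mathbf S_m^{++}$ of positive definite matrices. Up to a factor, $S$ is the Bhattacharyya distance between centered Gaussians, and it is widely used to compare covariance descriptors.

Their proof of infinite divisibility relies on their Lemma 2, which is incorrect for $m\ge2$. By Gindikin's theorem, $e^{-\beta S}$ is positive definite only if $2\beta$ is an integer or exceeds $m-1$ (Sra, 2011, Theorem 3.10). Thus $\sqrt S$ is a metric (Sra, 2011, Theorem 3.1) but not a Hilbertian one. Recent work on this cone continues to address exact definiteness (Zhang, 2026; Li, 2026).

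Cuturi and Doucet end by suggesting that their kernel be adapted to a corpus. We show that adaptation restores, in approximate form, the property they wanted. For every probability measure $\mu$ on $\mathbf S_m^{++}$ and every $\varepsilon\in(0,1)$, there is a squared Hilbertian distance $D\le S$ such that
$$\mu\{A:\ S(A,B)>C\log(2/\varepsilon)\,D(A,B)\}\le\varepsilon\qquad\text{for every }B,\tag{1}$$
where $C$ is universal. The kernels $e^{-\beta D}$ are therefore all positive definite. They never make two points less similar than $e^{-\beta S}$ does, and they keep almost all of the data at about the right distance from any query.

For compactly supported $\mu$, we also give an explicit squared Hilbertian distance $D_\mu\le S$ with
$$\mathbb E_{A\sim\mu}\,S(A,B)\le2\,\mathbb E_{A\sim\mu}\,D_\mu(A,B)\qquad\text{for every }B.\tag{2}$$
Neither the power of the logarithm in (1) nor the constant in (2) can be lowered.

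Every finite metric space embeds in a Hilbert space with distortion $O(\log(1/\varepsilon))$ on all but a fraction $\varepsilon$ of the pairs, provided the remaining pairs may be expanded (Abraham et al., 2005). Statement (1) has distortion $O(\sqrt{\log(1/\varepsilon)})$ and expands no pair. For general metrics, expander graphs rule out any such bound that is independent of the number of points.

Statement (2) is a form of the average distortion of Rabinovich (2008), which is dual to nonlinear spectral gaps (Naor, 2014). Bounds are known for normed spaces (Naor, 2021; Kush et al., 2021). They are also known for Hadamard manifolds, through the logarithm map at the barycenter (Gromov, 2003; Izeki and Nayatani, 2005). That argument covers the Riemannian metric of $\mathbf S_m^{++}$, but $\sqrt S$ is neither geodesic nor bi-Lipschitz equivalent to that metric.

Our passage from (2) to (1) borrows three ideas: recursive data-dependent partitions (Andoni et al., 2018), reweighting (Arora et al., 2008), and gluing by partitions of unity (Dadarlat and Guentner, 2007).

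Section 2 constructs $D_\mu$ and proves (2). Section 3 proves (1) and transfers both results to time series. Section 4 gives the lower bounds.

## 2 Quantile Kernels

Section 2.1 relates autoregressive kernels to $S$. Sections 2.2 and 2.3 define $D_\mu$, and Sections 2.4 and 2.5 establish its guarantee.

### 2.1 Autoregressive Distances as Log-Determinant Divergences

The divergence $S$ is invariant under congruence and inversion, and additive over direct sums. It does not increase when both matrices are replaced by a principal block (Sra, 2011, Proposition 2.3 and Theorem 4.15).

Fix an order $p$. For a series $\mathbf x=(x_1,\dots,x_n)$ in $\mathbb R^d$, let $z_i$ stack $x_i,\dots,x_{i+p}$, and put
$$C_{\mathbf x}=I+\frac1{n-p}\sum_{i=1}^{n-p}z_iz_i^T .$$
Let $C^\flat_{\mathbf x}$ be the leading $pd\times pd$ block of $C_{\mathbf x}$. Write $k=e^{-d\varphi/2}$ for the autoregressive kernel with $\lambda$ degrees of freedom, and set $\alpha=(1+\lambda)/d$. Proposition 1 of Cuturi and Doucet (2011) gives
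$$\delta^2(\mathbf x,\mathbf y):=\varphi(\mathbf x,\mathbf y)-\tfrac12\varphi(\mathbf x,\mathbf x)-\tfrac12\varphi(\mathbf y,\mathbf y)=(1-\alpha)\,S(C^\flat_{\mathbf x},C^\flat_{\mathbf y})+\alpha\,S(C_{\mathbf x},C_{\mathbf y}).\tag{3}$$

**Definition 1.** A *minorant* of $S$ (or of $\delta^2$) is a negative definite kernel that vanishes on the diagonal and is everywhere at most $S$ (or $\delta^2$).

**Remark 1.** Time series contain a scaled copy of every compact subset of $(\mathbf S_d^{++},S)$. Rescale the subset so that $A\succeq I$ on it, and write $d(p+1)(A-I)=\sum_{i\le d}g_ig_i^T$. The series $(0^p,g_1,0^p,g_2,\dots,g_d,0^p)$, where $0^p$ stands for $p$ zeros, has $C_{\mathbf x}=I_{p+1}\otimes A$. On such series, $\delta^2=(p+\alpha)S$.

### 2.2 Matrix Quantiles

Throughout Section 2, $\mu$ is a compactly supported probability measure on $\mathbf S_m^{++}$, and $\mathbb E$ averages over $A\sim\mu$. For $M\succ0$ define
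$$A_M=M^{-1/2}AM^{-1/2},\qquad c_M(A)=(I-A_M)(I+A_M)^{-1}.$$
The matrices $a=c_M(A)$ and $b=c_M(B)$ are symmetric, with spectrum in $(-1,1)$. Since $I-ab=2(I+A_M)^{-1}(A_M+B_M)(I+B_M)^{-1}$,
$$S(A,B)=\log|I-ab|-\tfrac12\log|I-a^2|-\tfrac12\log|I-b^2|.\tag{4}$$

**Lemma 1.** For each $t\in(-1,1)$ there is a unique $M_t\succ0$ with $\mathbb E\,c_{M_t}(A)=tI$. It is analytic in $t$, and $N=M_t^{-1/2}\dot M_tM_t^{-1/2}$ satisfies $N\succeq\frac2{1-t^2}I$.

*Proof.* Put $\theta=(1+t)/2$. The equation says that $M$ is a fixed point of the monotone map $\Psi(M)=\theta\,(\mathbb E(A+M)^{-1})^{-1}$. If $A\preceq uI$ almost surely, the iterates of $\Psi$ from $0$ increase and stay below $\frac{\theta u}{1-\theta}I$. They therefore converge to a positive definite fixed point.

Let $M,M'$ be fixed points, and let $q$ be least with $M\preceq qM'$. If $q>1$, then $M\preceq\Psi(qM')\prec qM'$, a contradiction. Uniqueness follows by symmetry.

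Differentiate $\mathbb E(A+M)^{-1}-\theta M^{-1}$ at $M_t$ in the direction $M_t^{1/2}HM_t^{1/2}$, and multiply on both sides by $M_t^{1/2}$. The result is $\frac14(H-\mathbb E\,aHa)$. This map of $H$ is invertible because $\sup\|a\|<1$. The implicit function theorem gives analyticity and
$$N=2I+\mathbb E\,aNa .$$
The Neumann series shows that $N\succeq0$. Hence $\mathbb E\,aNa=t^2N+\mathbb E(a-tI)N(a-tI)\succeq t^2N$. ∎

We call $M_t$ a *quantile* of $\mu$. Up to scalar factors, these matrices are the log-determinant means of Chebbi and Moakher (2012). What we use is that they form an increasing curve.

From now on $a=c_{M_t}(A)$ and $b=c_{M_t}(B)$. By Rellich's theorem (Kato, 1995, §II.6), $b$ has analytic eigenvalues $b_j$ and orthonormal eigenvectors $u_j$. The number $\frac{1+b_j}{1-b_j}$ is a generalized eigenvalue of the pair $(M_t,B)$, with eigenvector $M_t^{-1/2}u_j$. Therefore
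$$\dot b_j=\tfrac12(1-b_j^2)\,u_j^TNu_j,\qquad \frac d{dt}\operatorname{tr}f(b)=\tfrac12\operatorname{tr}N(I-b^2)f'(b)\tag{5}$$
for smooth $f$. The same formulas hold for $a$.

### 2.3 Definition of the Kernel

Let $a$ have orthonormal eigenpairs $(a_i,w_i)$. For a function $f$ of two variables, write $\operatorname{Tr}f(a,b)=\sum_{i,j}\langle w_i,u_j\rangle^2f(a_i,b_j)$. Put
$$\sigma(x,y)=\log\frac{(1-xy)(2+x+y)}{(2-x-y)(1+x)(1+y)} .$$

**Definition 2.** The *quantile kernel* of $\mu$ is
$$D_\mu(A,B)=\tfrac12\operatorname{Tr}\sigma(a,b)\big|_{t=\frac12}+\tfrac12\operatorname{Tr}\sigma(-a,-b)\big|_{t=-\frac12}+\frac18\int_{-1/2}^{1/2}\operatorname{tr}N(a-b)^2\,dt .$$

**Proposition 1.** $D_\mu$ is a minorant of $S$.

*Proof.* Let $\Theta(t)=S(A+M_t,B+M_t)-S(A^{-1}+M_t^{-1},B^{-1}+M_t^{-1})$, so that
$$2S=\big[S+\Theta(\tfrac12)\big]+\big[S-\Theta(-\tfrac12)\big]-\int_{-1/2}^{1/2}\dot\Theta\,dt .$$
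We bound each of the three terms from below.

The arithmetic mean of $X,Y\succ0$ exceeds their harmonic mean by $\frac12(X-Y)(X+Y)^{-1}(X-Y)$. Apply this to $X=(I\pm a)/2$ and $Y=(I\pm b)/2$. With $h=(a+b)/2$, it gives
$$-\dot\Theta=\tfrac14\operatorname{tr}N(a-b)(I-h^2)^{-1}(a-b)\ge\tfrac14\operatorname{tr}N(a-b)^2 .$$
The right side equals $\frac14\|N^{1/2}a-N^{1/2}b\|^2$ in the Frobenius norm, so it is a squared Hilbertian distance.

Frullani's integral gives
$$S(X,Y)=\int_0^\infty\Big[\tfrac12\operatorname{tr}e^{-2sX}+\tfrac12\operatorname{tr}e^{-2sY}-\operatorname{tr}e^{-s(X+Y)}\Big]\frac{ds}s .$$
By the Golden–Thompson inequality $\operatorname{tr}e^{U+V}\le\operatorname{tr}e^Ue^V$, the bracket is at least $\frac12\|e^{-sX}-e^{-sY}\|^2$. Adding $I$ to both $X$ and $Y$ multiplies the bracket by $e^{-2s}$. With $X=A_{M_t}$, $Y=B_{M_t}$ and $S=S(X^{-1},Y^{-1})$, we obtain
$$S+\Theta(t)\ge\frac12\int_0^\infty\Big[e^{-2s}\|e^{-sX}-e^{-sY}\|^2+(1-e^{-2s})\|e^{-sX^{-1}}-e^{-sY^{-1}}\|^2\Big]\frac{ds}s .$$
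The right side is a squared Hilbertian distance of the form $\operatorname{Tr}f(a,b)$. Equality holds when $m=1$, which identifies $f$ as $\sigma$.

Inverting $X$ and $Y$ changes the signs of $a$, $b$ and $\Theta$. This gives the corresponding bound for $S-\Theta(t)$. ∎

### 2.4 Two Inequalities

The first inequality controls the only term of (4) that involves both $a$ and $b$. For $|t|\le\frac12$ and $|v|<1$, write $s=|t|$ and $\varsigma=\operatorname{sgn}t$, and put
$$\eta(t,v)=\begin{cases}\frac12\log(1+v^2),&s\le\frac3{13},\\[3pt] \max\Big(0,\ \log\dfrac{1-\varsigma v}{1+s}\Big),&s>\frac3{13}.\end{cases}$$

**Lemma 2.** With $v_j=\dfrac{b_j-t}{1-tb_j}$,
$$\mathbb E\log|I-ab|\le\sum_j\big[\log(1-tb_j)+\eta(t,v_j)\big].$$

*Proof.* Suppose first that $s\le\frac3{13}$, and put $e=b-tI$. Then $|I-ab|^2=|I-ta|\,|Z|$, where
$$Z=(I-ba)(I-ta)^{-1}(I-ab)=I-ta-ae-ea+e\,a^2(I-ta)^{-1}e .$$
Since $a^2\preceq I$, we have $a^2(I-ta)^{-1}\preceq(I+ta)/(1-t^2)$. As $\mathbb Ea=tI$, it follows that $(1-t^2)\,\mathbb EZ\preceq(I-tb)^2+e^2$. Concavity of $\log|\cdot|$, applied to $I-ta$ and to $Z$, gives the claim.

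If $s>\frac3{13}$, we may assume $t>0$ by changing all signs. Let $b_+$ and $b_-$ be the positive and negative parts of $b$. The ratio
$$\frac{|I-ab|}{|I-a|\,|I-b|}=\Big|\tfrac12(I+a)(I-a)^{-1}+\tfrac12(I+b)(I-b)^{-1}\Big|$$
does not decrease when $b$ is replaced by $b_+$. Hence $|I-ab|\le|I-b_+^{1/2}ab_+^{1/2}|\,|I+b_-|$. By concavity,
$$\mathbb E\log|I-ab|\le\log|I-tb_+|+\log|I+b_-| .$$
To conclude, note that $\frac{1-b_j}{1-tb_j}=\frac{1-v_j}{1+t}$, and that this number exceeds $1$ exactly when $b_j<0$. ∎

The second inequality concerns the path of a single eigenvalue. Define
$$\rho(s)=\frac{s^2(1-s)}{1+s},\qquad R(t,v)=\frac{\rho(s)}{(1+\varsigma v)(1+tv)},$$
$$P(t,v)=\frac1{(1+s)^2}\Big[\frac{s^2(1-\varsigma v)}{1+tv}-s^2+\log(1+tv)\Big],$$
$$\tau(x,y)=\sigma(x,y)+\tfrac12\log\big((1+x)(1+y)\big)-\tfrac12(x+y),$$
$$W(v)=\inf_X\mathbb E\,\tau\Big(X,\frac{1+2v}{2+v}\Big)-\tau(\tfrac12,\tfrac12)+\tfrac16\big[\log(1+\tfrac v2)-\eta(\tfrac12,v)\big].$$
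The infimum is over random variables $X$ in $(-1,1)$ with mean $\frac12$. On $[0,\frac12]$, the function $\rho$ increases from $0$ to $\frac1{12}$, and $\frac12\rho'(s)=\frac{s-s^2-s^3}{(1+s)^2}$.

**Lemma 3.** For every nondecreasing Lipschitz function $v:[-\frac12,\frac12]\to(-1,1)$,
$$F[v]:=W(v(\tfrac12))+W(-v(-\tfrac12))+\int_{-1/2}^{1/2}\Big[P(t,v)-\frac{\eta(t,v)}{(1+s)^2}+R(t,v)\,\dot v\Big]dt\ \ge\ 0 .$$

*Proof.* **Step 1: the right endpoint.** For $y\ge0$,
$$\partial_x^2\tau=\Big[\frac1{(2-x-y)^2}-\frac{y^2}{(1-xy)^2}\Big]+\Big[\frac1{2(1+x)^2}-\frac1{(2+x+y)^2}\Big]\ge0,$$
because $y(2-x-y)\le1-xy$ and $2+x+y\ge\frac32(1+x)$. So for $r\ge-\frac12$, the infimum in $W(r)$ is attained at $X=\frac12$. This gives $W(0)=0$ and
$$W'(r)=\frac{r(8+3r)}{(4+3r)(4-r)(1+r)}-\frac{1+2r}{2(1+r)(2+r)^2}+\frac1{6(2+r)} .\tag{6}$$
For $t>0$, direct differentiation gives
$$\partial_vP(t,r)=\frac1{(1+t)^2}\Big[\frac t{1+tr}-\frac{t^2(1+t)}{(1+tr)^2}\Big]=\frac{(1-t^2)r}{(1+tr)^3}+\partial_t\Big[\frac{t^2}{(1+t)(1+tr)}+\frac{1-t^2}{2(1+tr)^2}\Big].$$
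Consequently, for $0\le r<1$,
$$\begin{aligned}W'(r)+\int_0^{1/2}\partial_vP\,dt&=\frac{r^2(3r-2)}{2(1+r)(4+3r)(4-r)}+\int_0^{1/2}\frac{(1-t^2)r}{(1+tr)^3}\,dt\\&\ge-\frac r{96}+\frac{11}{24}\,\frac r{(1+r/4)^3}\ \ge\ \frac38\,\frac r{1+r^2}.\end{aligned}\tag{7}$$
The first inequality uses $r(2-3r)\le\frac13$ and Jensen's inequality for the weight $1-t^2$, which has mass $\frac{11}{24}$ and mean below $\frac14$. The second uses
$$(1+\tfrac r4)^3\le1+\tfrac34r+\tfrac{13}{64}r^2\le\tfrac{23}{20}(1+r^2),\qquad \tfrac{11}{24}\cdot\tfrac{20}{23}-\tfrac1{48}>\tfrac38 .$$

**Step 2: decomposition into levels.** We have $F[v]=F[\max(v,0)]+F[\min(v,0)]$, and $F$ is invariant under $v(t)\mapsto-v(-t)$. We may therefore assume $v\ge0$. Let $w=v(-\frac12)$ and $t_r=\inf\{t:v(t)>r\}$. Then
$$F[v]=W(-w)+\int_0^{v(1/2)}\Gamma(r)\,dr,$$
$$\Gamma(r)=W'(r)+\int_{t_r}^{1/2}\Big[\partial_vP-\frac{\partial_v\eta}{(1+|t|)^2}\Big](t,r)\,dt+\mathbf 1_{r>w}\,R(t_r,r).$$
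Note that $\int_0^{3/13}(1+t)^{-2}dt=\frac3{16}$.

*Suppose $t_r=s\ge0$*, so that $r\ge w$. For $t>0$ we have $\partial_vP\le\frac12\rho'(t)+2t^3r$. Also $R(s,r)\ge\rho(s)(1+r)^{-2}\ge\rho(s)(\frac12-\frac r4)$. By (7), for $r>w$,
$$\Gamma(r)\ge\Big(\frac38-\frac3{16}\Big)\frac r{1+r^2}-\frac r{32}-\frac r{48}\ge0 .$$

*Suppose $t_r=-s<0$*, and put $u=\min(s,r)$. The term in $\eta$ costs at most
$$\frac38\,\frac r{1+r^2}+\frac{(13u-3)_+}{16(1+u)^2}\le\frac38\,\frac r{1+r^2}+\frac{u^2}2 .$$
Indeed, the convex function $8u^2(1+u)^2$ lies above its tangent $(320u-64)/27$ at $u=\frac13$, and this tangent exceeds $13u-3$ on $[0,\frac12]$.

Next, for $0<t\le s$,
$$\partial_vP(-t,r)=\frac1{(1+t)^2}\Big[\frac{t^2(1+t)}{(1-tr)^2}-\frac t{1-tr}\Big]\ge-\frac{\rho'(t)}{2(1-sr)} .$$
Together with (7), this gives
$$\Gamma(r)\ge-\frac{\rho(s)}{2(1-sr)}-\frac{u^2}2+\mathbf 1_{r>w}\,\frac{\rho(s)}{(1-r)(1-sr)} .$$
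For $r>w$, the right side is at least $\frac{\rho(u)(1+u)}{2(1-u)}-\frac{u^2}2=0$. For $r<w$ we have $s=\frac12$, and it equals $-\ell(r)$, where
$$\ell(r)=\frac1{24(1-r/2)}+\frac12\min(r,\tfrac12)^2\le\frac5{24}.$$
It remains to prove that $W(-w)\ge\int_0^w\ell$.

**Step 3: the left endpoint.** For $0\le r\le\frac12$, Equation (6) gives
$$-W'(-r)\ge\frac r{2(1-r)}+\frac{1-2r}{8(1-r)}-\frac1{12(1-r/2)}\ge\frac1{24(1-r/2)}+\frac r4\ge\ell(r).$$
This settles the case $w\le\frac12$.

For $w>\frac12$, put $y=\frac{1-2w}{2-w}$, $z=1+y\in(0,1)$ and $U=1+X$. Since $1/U\ge1-U/4$,
$$\log(U+z)-\tfrac12\log U\ge\tfrac12\log\big(U+2z+z^2(1-U/4)\big).$$
The right side and $\log(1-Xy)$ are concave in $X$. Their means are thus at least those obtained when $X=-1,1$ with probabilities $\frac14,\frac34$. Applying Jensen's inequality to $-\log(2-X-y)$, we find
$$W(-w)\ge V(z):=-\tfrac18\log z+\tfrac78\log(2+z)+\tfrac7{12}\log(2-z)-\log(\tfrac52-z)-\tfrac z2+\text{const},$$
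where the constant is such that
$$V(1)=\tfrac14+\tfrac{31}{24}\log2-\tfrac{23}{24}\log3>0.09>\tfrac1{36}+\tfrac1{48}\ge\int_0^{1/2}\ell .$$
On $(0,1]$,
$$V'(z)=\Big[\frac7{8(2+z)}-\frac1{8z}\Big]+\Big[\frac1{5/2-z}-\frac7{12(2-z)}\Big]-\frac12\le\frac16+\frac18-\frac12=-\frac5{24}.$$
Here the first bracket is increasing in $z$. The bound on the second amounts to $6\zeta^2-17\zeta+14\ge0$ for $\zeta=2-z$, which always holds. Since $dz/dw\le-1$, we conclude that $\frac d{dw}V(z)\ge\frac5{24}\ge\ell(w)$. ∎

### 2.5 A Factor Two on Average

**Theorem 2.** For every $m$, every compactly supported $\mu$ and every $B\in\mathbf S_m^{++}$,
$$\mathbb E\,S(A,B)\le2\,\mathbb E\,D_\mu(A,B).$$

*Proof.* Let $\gamma$ be the probability measure on $[-\frac12,\frac12]$ with density $(1+|t|)^{-2}$ and an atom of mass $\frac16$ at each end. Inside the interval its distribution function is $(1+g)/2$, where $g(t)=2t/(1+|t|)$.

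Put $L_\pm(t)=-\frac12\mathbb E\log|I\pm a|-\frac12\log|I\pm b|$. By (5) and $\mathbb Ea=tI$,
$$\dot L_\pm=\mp\tfrac14\operatorname{tr}N\big(2I\mp(tI+b)\big).$$
Averaging (4) against $\gamma$ and integrating by parts gives
$$\mathbb ES=L_+(\tfrac12)+L_-(-\tfrac12)+\frac14\int\operatorname{tr}N\big(2I-g\,(tI+b)\big)dt+\int\mathbb E\log|I-ab|\,d\gamma .$$
Equation (5) also gives
$$\mathbb E\operatorname{tr}N(a-b)^2=2\operatorname{tr}N(I-tb)-2\frac d{dt}\operatorname{tr}(tI+b).$$
Substituting in Definition 2 and subtracting, we obtain
$$\begin{aligned}2\,\mathbb ED_\mu-\mathbb ES={}&\mathbb E\operatorname{Tr}\tau(a,b)\big|_{t=\frac12}+\mathbb E\operatorname{Tr}\tau(-a,-b)\big|_{t=-\frac12}\\&+\int\frac{s^2}{2(1+s)}\operatorname{tr}N(I-\varsigma b)\,dt-\int\mathbb E\log|I-ab|\,d\gamma .\end{aligned}\tag{8}$$

Expand (8) in the eigenbasis of $b$, and write $b_j=(v_j+t)/(1+tv_j)$ as in Lemma 2. By (5),
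$$u_j^TNu_j=\frac2{1-t^2}+\frac{2\dot v_j}{1-v_j^2},$$
so each $v_j$ is nondecreasing by Lemma 1. We also have
$$1-\varsigma b_j=\frac{(1-s)(1-\varsigma v_j)}{1+tv_j},\qquad 1-tb_j=\frac{1-t^2}{1+tv_j}.$$
The expected spectral measure of $a$ at the vector $u_j$ has mean $t$. Hence the first two terms of (8) are bounded below by the infima that define $W$. Applying Lemma 2 to the last term gives
$$2\,\mathbb ED_\mu-\mathbb ES\ge\sum_j\big(F[v_j]+c_0\big)$$
for an absolute constant $c_0$. When $m=1$ and $\mu$ is the point mass at $B$, we have $v=0$ and every step is an equality. Thus $c_0=0$, and Lemma 3 completes the proof. ∎

**Remark 2.** Let $(A_0,A_1)$ be one step of a reversible Markov chain with stationary law $\mu$ and spectral gap $1-\lambda_2$. The Poincaré inequality for Hilbert-valued functions, applied to $D_\mu$, gives the dimension-free bound
$$\mathbb E_{\mu\otimes\mu}\,S\le\frac2{1-\lambda_2}\,\mathbb E\,S(A_0,A_1).$$

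## 3 Extension from Averages to Almost All Pairs

An average can be dominated by a few remote points, so Theorem 2 does not control typical distances. We now apply it recursively to reweighted versions of $\mu$. Each round adds a constant to the squared Lipschitz norm and separates a fixed fraction of the remaining mass from the query.

### 3.1 One Round of Localization

Write $\psi^{\otimes2}(x,y)=\psi(x)\psi(y)$. Balls and diameters refer to the metric $\sqrt S$.

**Lemma 4.** Let $U\subset\mathbf S_m^{++}$ be finite, of diameter at most $\Delta$, and let $\nu$ be a probability measure on $U$. There exist

- finitely many functions $\psi_i\ge0$ on $U$ with $\sum_i\psi_i^2\le1$,
- positive numbers $d_i\ge\operatorname{diam}\{\psi_i>0\}$, and
- a kernel $G_0$ on $U$ that vanishes on the diagonal,

such that, with $K_0=\sum_i\psi_i^{\otimes2}$:

(a) $\Delta^2-G_0-\sum_id_i^2\psi_i^{\otimes2}$ is positive definite;

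(b) $(1-K_0)S\le G_0\le80\,S$;

(c) $\sum_x\nu(x)K_0(x,y)\le1-2^{-12}$ for every $y\in U$.

*Proof.* Let $r$ be the least radius of a closed ball that is centered in $U$ and has mass at least $\frac12$. Let $o$ be its center, and suppose first that $r>0$.

Put $\Delta_j=2^{-j}\Delta$, and let $J\ge0$ be the first index with $\Delta_J<8r$. For $j<J$, let $\omega_j(x)$ be the continuous function of $\sqrt{S(x,o)}$ that equals $0$ up to $\Delta_j/8$, equals $\pi/2$ from $\Delta_j/4$ on, and is affine in between. Set
$$\chi_j=\prod_{i<j}\cos\omega_i,\qquad \chi=\chi_J .$$
The support of $\chi_j$ has diameter at most $\Delta_j$, and $\chi=1$ on the chosen ball.

Let $D$ be the quantile kernel of the probability measure proportional to $\chi\nu$. On $U$, write $D(x,y)=\|f(x)-f(y)\|^2$ with $f$ valued in a Euclidean space. Then
$$H(x,y):=e^{-D(x,y)/\Delta_J^2}=\text{const}\cdot\int e^{-2\|z-f(x)\|^2/\Delta_J^2}\,e^{-2\|z-f(y)\|^2/\Delta_J^2}\,dz .$$
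The cone generated by the matrices $\phi^{\otimes2}$ with $\phi\ge0$ is closed. Hence $H$ is a finite sum $\sum_l\phi_l^{\otimes2}$ with $\phi_l\ge0$.

The $\psi_i$ are the functions $\chi_j\sin\omega_j$ for $j<J$, with $d_i=\Delta_j$, and the functions $\chi\phi_l$, with $d_i=\Delta_J$. Their squares sum to $1$. Define
$$E_j=\chi_j^{\otimes2}\,\big[1-\cos(\omega_j(x)-\omega_j(y))\big]\quad(j<J),\qquad E_J=\chi^{\otimes2}(1-H),\qquad G_0=\sum_{j\le J}\Delta_j^2E_j .$$
For $j<J$ we have $E_j=\chi_j^{\otimes2}-\chi_{j+1}^{\otimes2}-(\chi_j\sin\omega_j)^{\otimes2}$. By telescoping, $\sum_jE_j=1-K_0$, and the kernel in (a) equals
$$\sum_{j=1}^J(\Delta_{j-1}^2-\Delta_j^2)\,\chi_j^{\otimes2}.$$
This proves (a).

Wherever $E_j>0$ we have $S\le\Delta_j^2$, which gives the lower bound in (b). For the upper bound, let $l_j$ be the length of the part of $[\Delta_j/8,\Delta_j/4]$ that lies between $\sqrt{S(x,o)}$ and $\sqrt{S(y,o)}$. Then $\Delta_j^2E_j\le8\pi^2l_j^2$ for $j<J$, and $\sum_jl_j\le\sqrt{S(x,y)}$. Also $\Delta_J^2E_J\le D\le S$. Finally, $8\pi^2+1<80$.

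We turn to (c). The sum $\sum_{j<J}E_j$ is half the squared distance between two unit vectors whose last coordinates are $\chi(x)$ and $\chi(y)$. On the support of $\chi$ we have $D\le\Delta_J^2$, so $1-H\ge D/(2\Delta_J^2)$. By Theorem 2,
$$\sum_x\nu(x)\big(1-K_0(x,y)\big)\ge\sum_x\nu(x)\Big[\frac{(\chi(x)-\chi(y))^2}2+\chi(x)\chi(y)\frac{S(x,y)}{256\,r^2}\Big].$$
If $\chi(y)\le\frac12$, the bracket is at least $\frac18$ on the chosen ball. If $\chi(y)>\frac12$, it is at least $2^{-11}$ whenever $S(x,y)\ge r^2$, as one sees by treating $\chi(x)\le\frac14$ and $\chi(x)>\frac14$ separately. These points have mass at least $\frac12$, by minimality of $r$. This proves (c).

If $r=0$, take $J$ so large that $\chi=\mathbf 1_{\{o\}}$, omit the functions $\chi\phi_l$, and set $E_J=0$. The kernel in (a) gains the term $\Delta_J^2\chi^{\otimes2}$. The proof of (b) is unchanged off the diagonal. Property (c) holds because $K_0(o,\cdot)=0$ and $\nu(o)\ge\frac12$. ∎

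### 3.2 A Guarantee for Every Query

**Theorem 3.** For every $m$, every Borel probability measure $\mu$ on $\mathbf S_m^{++}$ and every $\varepsilon\in(0,1)$, there is a minorant $D$ of $S$ such that
$$\mu\big\{A:\ S(A,B)>10^6\log(2/\varepsilon)\,D(A,B)\big\}\le\varepsilon\qquad\text{for every }B\in\mathbf S_m^{++}.$$

*Proof.* Let $U$ be finite, of diameter at most $\Delta$, and let $\nu$ be a finite measure on $U$. We claim that for each integer $T\ge0$ there are kernels $K\ge0$ and $G$ on $U$ such that $G$ vanishes on the diagonal, $\Delta^2-G$ is positive definite, and
$$(1-K)S\le G\le80\,T\,S,\qquad\sum_x\nu(x)K(x,y)\le(1-2^{-12})^T\,\nu(U)\quad(y\in U).\tag{9}$$

If $T=0$ or $\nu=0$, take $K=1$ and $G=0$. Otherwise apply Lemma 4 to $\nu/\nu(U)$. Let $K_i,G_i$ be given by the claim for $T-1$, with the set $\{\psi_i>0\}$, the bound $d_i$ and the measure $\psi_i\nu$. Put
$$K=\sum_i\psi_i^{\otimes2}K_i,\qquad G=G_0+\sum_i\psi_i^{\otimes2}G_i .$$
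Then $\Delta^2-G$ is the kernel in (a) plus $\sum_i\psi_i^{\otimes2}(d_i^2-G_i)$, so it is positive definite. By (b) and $K_0\le1$,
$$(1-K_0)S+(K_0-K)S\le G\le80\,S+80\,(T-1)\,S .$$
Finally,
$$\sum_x\nu(x)K(x,y)=\sum_i\psi_i(y)\sum_x\nu(x)\psi_i(x)K_i(x,y)\le(1-2^{-12})^{T-1}\sum_x\nu(x)K_0(x,y),$$
and (c) completes the induction.

Now let $\mu$ be supported in $U$. Take $\nu=\mu$, $T=\lceil2^{12}\log(2/\varepsilon)\rceil$ and $D=G/(80T)$. This is a minorant on $U$, and $S\le160\,T\,D$ wherever $K\le\frac12$. By (9) and Markov's inequality, $\mu\{x:K(x,y)>\frac12\}\le\varepsilon$. The theorem thus holds for queries in $U$.

For finitely supported $\mu$, every requirement on $D$ is a closed condition on finitely many of its values. Compactness of $\prod_{A,B}[0,S(A,B)]$ gives a kernel on the whole cone.

For general $\mu$, take finitely supported measures $\mu_n$ that converge weakly to $\mu$, with kernels $D_n$. The pseudometrics $\sqrt{D_n}\le\sqrt S$ are equicontinuous, so a subsequence of $D_n$ converges locally uniformly to a minorant $D$. The exceptional set of $D$ for a query $B$ is open. Each of its compact subsets has a neighborhood contained in the exceptional set of $D_n$ for all large $n$ in the subsequence. By the portmanteau theorem, its $\mu$-measure is at most $\varepsilon$. ∎

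**Remark 3.** One kernel can serve for all $\varepsilon$. Let $D_j$ correspond to $\varepsilon=e^{-2^j}$, and put $D=\sum_{j\ge1}D_j/(j(j+1))$. For some universal $c>0$, all $B$ and all $u\ge2$,
$$\mu\{A:S(A,B)>uD(A,B)\}\le2e^{-cu/\log^2u}.$$

### 3.3 Time Series Valued in a Set Endowed with a Kernel

Cuturi and Doucet (2011, §3) also replace the two parts of each window $z_i$ by their images in reproducing kernel Hilbert spaces. Any finite family of series then spans finite-dimensional subspaces, in which (3) remains valid.

**Corollary 4.** Let $\mu$ be a finitely supported distribution on time series, vector-valued or kernelized, of any order and lengths. Let $\varepsilon\in(0,1)$ and $\bar\alpha=\max(1,\alpha)$. There are minorants $D$ and $D'$ of $\delta^2$ such that, for every series $\mathbf y$,
$$\mathbb E_\mu\,\delta^2(\mathbf x,\mathbf y)\le2\bar\alpha\,\mathbb E_\mu D(\mathbf x,\mathbf y),$$
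$$\mu\big\{\mathbf x:\ \delta^2(\mathbf x,\mathbf y)>10^6\,\bar\alpha\log(4/\varepsilon)\,D'(\mathbf x,\mathbf y)\big\}\le\varepsilon .$$

*Proof.* By the compactness argument above, it suffices to treat finite families. If $\alpha\le1$, apply Theorem 2, or Theorem 3 with $\varepsilon/2$, to both terms of (3) and add the results. If $\alpha>1$, monotonicity under principal blocks gives
$$S(C_{\mathbf x},C_{\mathbf y})\le\delta^2(\mathbf x,\mathbf y)\le\alpha\,S(C_{\mathbf x},C_{\mathbf y}),$$
and we apply the theorems to $C_{\mathbf x}$ alone. ∎

The corollary includes the range $\lambda>d-1$, for which Cuturi and Doucet had no result.

## 4 Lower Bounds

We give two families of examples, both compactly supported. By Remark 1 they also apply to time series of every order, for every $\alpha$. For a real square matrix $X$ and $\theta>0$, put
$$A_X=\begin{pmatrix}I&\theta X\\0&I\end{pmatrix}\begin{pmatrix}I&\theta X\\0&I\end{pmatrix}^{T}.$$
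Congruence invariance and the singular value decomposition reduce $S(A_X,A_Y)$ to $2\times2$ blocks. If $s_i$ are the singular values of $X-Y$, then as $\theta\to\infty$,
$$S(A_X,A_Y)=\sum_i\log\Big(1+\frac{\theta^2s_i^2}4\Big)=\big(\operatorname{rank}(X-Y)+o(1)\big)\log\theta^2 .\tag{10}$$
The upper estimate in (10) is uniform on bounded sets.

### 4.1 The Constant Two

**Proposition 5.** For each $c<2$ there is a compactly supported $\mu$ such that every minorant $D$ of $S$ satisfies $\mathbb E_{\mu\otimes\mu}S>c\,\mathbb E_{\mu\otimes\mu}D$.

*Proof.* Let $k\ge3$, and let $L(u)$ be exterior multiplication by $u\in\mathbb R^k$ on the exterior algebra of $\mathbb R^k$. Put $Z(u,w)=L(u+w)+L(u-w)^T$. The anticommutation relations give
$$Z(u,w)^2=(\|u\|^2-\|w\|^2)\,I .$$
Let $\mu$ be the law of $A_{Z(u,w)}$, where $u,w$ are independent uniform unit vectors. For an independent copy $(u',w')$, the matrix $Z(u-u',w-w')$ is almost surely invertible.

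Define a coupling $\pi$ by drawing instead independent uniform unit vectors $u'\perp u$ and $w'\perp w$. Then $Z(u-u',w-w')$ has square zero, so its rank is at most half its size. By (10),
$$\mathbb E_\pi S\le(\tfrac12+o(1))\,\mathbb E_{\mu\otimes\mu}S .$$

Averaging over orthogonal unit vectors annihilates odd spherical harmonics. It multiplies those of degree $2j$ by $(-1)^j\prod_{i=1}^j\frac{2i-1}{k+2i-3}$. So $\pi$ has spectral gap at least $1-\frac1{k-1}$, and
$$\mathbb E_{\mu\otimes\mu}D\le\frac{k-1}{k-2}\,\mathbb E_\pi D\le\frac{k-1}{k-2}\,\mathbb E_\pi S .$$
Take $k$ large, and then $\theta$ large. ∎

### 4.2 The Dependence on the Exceptional Fraction

The second example uses Toeplitz matrices and Fourier averaging, in the manner of Aharoni et al. (1985) and Khot and Naor (2006). We need an inequality of Mahler (1962). If $P$ is a polynomial of degree at most $l$ in each of $q$ variables, then the sum of the moduli of its coefficients is at most $2^{lq}\exp\mathbb E\log|P|$, where the mean is over the unit torus.

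**Theorem 6.** There is a universal $C$ such that the following holds for all small $\varepsilon$, with $L=\log(1/\varepsilon)$. There is a compactly supported $\mu$ such that, if a minorant $D$ satisfies $\mu\{A:S(A,B)>\kappa D(A,B)\}\le\varepsilon$ for all $B$, then
$$\kappa\ge L\,e^{-C\sqrt{\log L}} .$$

*Proof.* Let $\Lambda=\{0,\dots,k-1\}^q$ and $n=k^q$. Let $V$ be the space of real even functions on $\Lambda-\Lambda$, with the $\ell_2$ norm. Its dimension $h$ satisfies $n\le h\le(2k)^q$. For $x\in V$, let $T(x)=(x_{i-j})_{i,j\in\Lambda}$.

The vector $c(\omega)=(\cos\langle\omega,u\rangle)_{u\in\Lambda-\Lambda}$ has norm at most $\sqrt{2h}$, and $T(c(\omega))$ has rank at most $2$. If $g$ is a standard Gaussian vector of $V$, then $T(g)$ is almost surely invertible.

Let $\omega$ be uniform on the torus and $y\in V\setminus\{0\}$. The variable $\log(\|y\|_1/|\langle y,c(\omega)\rangle|)$ is nonnegative, and by Mahler's inequality its mean is at most $2kq\log2$. So, with $Q=2^{4kq}$, we have $Q|\langle y,c(\omega)\rangle|\ge\|y\|$ with probability at least $\frac12$. Let $\xi=Q\gamma\,c(\omega)$, where $\gamma$ is an independent standard normal variable. Then
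$$\mathbb E\big(1-\cos\langle y,g\rangle\big)\le2\,\mathbb E\big(1-\cos\langle y,\xi\rangle\big).\tag{11}$$

Let $\mathcal B\subset V$ be the centered ball of radius $R=4h^3Q$. Let $x$ be uniform in $\mathcal B$, and let $\mu$ be the law of $A_{T(x)}$. Suppose that $\varepsilon\le R^{-h}/4$. Write $D(A_{T(x)},A_{T(x')})=\|f(x)-f(x')\|^2$ on $\mathcal B$, with $f(0)=0$, and extend $f$ by zero. For a symmetric random vector $\zeta$, put
$$\mathcal E(\zeta)=\frac1{\operatorname{vol}(\mathcal B)\log\theta^2}\,\mathbb E\int_V\|f(z+\zeta)-f(z)\|^2\,dz .$$
Plancherel's theorem and (11) give $\mathcal E(g)\le2\,\mathcal E(\xi)$. We estimate both sides as $\theta\to\infty$, using $\mathbb P(x+\zeta\notin\mathcal B)\le h\,\mathbb E\|\zeta\|/R$.

For $\xi$, this exit probability is at most $1/(2n)$. By (10), pairs inside $\mathcal B$ contribute at most $2+o(1)$. Pairs that cross its boundary contribute at most $2(n+o(1))/(2n)$. Thus $\mathcal E(\xi)\le3+o(1)$.

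For $g$, the exit probability is at most $\frac14$. Given $x$, the density of $x+g$ is at most $(2\pi)^{-h/2}$. So $x+g$ falls in the exceptional set of the query $A_{T(x)}$ with probability at most
$$(2\pi)^{-h/2}\operatorname{vol}(\mathcal B)\,\varepsilon\le R^h\varepsilon\le\tfrac14 .$$
By (10), $S(A_{T(x+g)},A_{T(x)})/\log\theta^2\to n$ in probability. Thus $\mathcal E(g)\ge(n/2-o(1))/\kappa$.

It follows that $\kappa\ge n/13$ once $\theta$ is large, and the required $\theta$ does not depend on $D$. Now take $k=2^q$. Then $n=2^{q^2}$ and $\log(4R^h)=2^{q^2+O(q)}$. The largest $q$ with $\log(4R^h)\le L$ satisfies $n\ge L\,2^{-O(q)}$ and $q=O(\sqrt{\log L})$. ∎

### 4.3 Conclusion and Discussion

Autoregressive distances are not Hilbertian, and by Theorem 6 no Hilbertian distance approximates them on all pairs within a dimension-free factor. Relative to any given distribution, however, large errors can be confined to exponentially few pairs. On average the optimal loss is exactly $2$ for $S$, and also for $\delta^2$ when $\alpha\le1$.

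Three matters remain open. Theorems 3 and 6 determine the power of $\log(1/\varepsilon)$, but they differ by a factor $\exp O(\sqrt{\log\log(1/\varepsilon)})$. The quantile kernel is explicit, whereas Theorem 3 is an existence result with a large constant, and we give no efficient algorithm for it. Finally, our kernels are not constructed as integrals of likelihoods against a prior, so a Bayesian interpretation of them is still lacking.
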